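# Optimal Test Functions for Policy Evaluation in Continuous Time and Space: Minimizing the Bellman Error without a Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale approach to policy evaluation leaves two questions open: which test function should be used, and whether the mean-square Bellman error can be minimized when the dynamics are unknown. We answer both for diffusions on $[0,T]$ whose drift is at most $B$ in units of volatility. We give an explicit test function, computed from the observed path, that brings the Bellman error within the factor $1+B^2T$ of the best in the approximating family. The result covers linear and nonconvex families, and needs no ellipticity, Bellman completeness or double sampling. For a correctly specified linear family with $L$ parameters and noise level $v$, the risk after $n$ episodes is at most $(1+B^2T)vL/n$ to first order. Both constants are exactly minimax over all algorithms. For Monte Carlo, TD($\lambda$), LSTD and GTD, the corresponding factors are unbounded even for Brownian motion.

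***Keywords:*** Continuous-time reinforcement learning, policy evaluation, Bellman error, test function, minimax optimality.

## 1 Introduction

Policy evaluation (PE) is the task of learning the value function of a fixed policy from sample trajectories. For diffusions, Jia and Zhou (2022) showed that it amounts to making a certain process a martingale. Monte Carlo and temporal-difference (TD) algorithms then arise from martingale orthogonality conditions, with different choices of a *test function*.

Two problems remain in that framework. The first concerns the objective. The mean-square Bellman error controls both the value function and its gradient, and residual gradient methods minimize it in deterministic systems (Baird, 1995; Doya, 2000). Jia and Zhou show that under noise these methods minimize a quadratic variation instead. They conclude that the Bellman error cannot be minimized without the model. The second problem, posed at the end of their paper, is how to choose the test function optimally. The classical answer from the theory of estimating functions (Godambe and Heyde, 1987; Ueno et al., 2011) involves the generator of the diffusion. Both problems therefore come down to the unknown drift.

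Existing work handles this obstacle in several ways. Kobeissi and Bach (2022) remove the leading noise from the TD error by assuming that the drift is known. Zhu and Ying (2020) imitate a second sample with a later increment, at the cost of a bias that depends on derivatives of the coefficients. Minimax methods use an auxiliary class that must contain the Bellman errors (Antos et al., 2008; Zanette and Wainwright, 2022). The closest model-free results are those of Mou and Zhu (2024) and Mou (2025, 2026). They give oracle inequalities in a first-order Sobolev norm, for uniformly elliptic diffusions and linear or convex families, without sharp constants. The last of these also treats off-policy control, which we do not. To our knowledge, no earlier model-free method controls the Bellman error of a diffusion up to a factor independent of the approximating family and the time step.

Our starting point is that a diffusion path reveals its volatility. Every term of the generator except the drift term can thus be computed along the path, and a suitable multiple of the TD(0) test function compensates for the missing term. This leads to three results.

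(i) The test function in (6) attains the best Bellman error of a linear family up to the factor $1+B^2T$ (Theorem 2). An aggregation algorithm extends this to nonconvex families, with a finite-sample bound (Theorem 4) that also holds for discrete observations (Theorem 6).

(ii) The same test function attains the variance bound of the ideal, drift-dependent test function up to the same factor (Theorem 3).

(iii) No algorithm can replace $1+B^2T$ by a smaller number in either statement, uniformly over environments (Theorem 5). Exact minimization of the Bellman error is therefore impossible, and $1+B^2T$ is precisely the price of not knowing the drift.

Several tools are borrowed. Testing an equation against a nearby, simpler operator is a device from the analysis of nondivergence equations; see Smears and Süli (2016). Lemma 1 is a Hardy-type inequality in the spirit of Jeulin and Yor (1979). Passing from a contraction to an approximation factor follows Tsitsiklis and Van Roy (1997), and our aggregation rule adapts second-order exponential weights (Wintenberger, 2017). The lower bounds combine an example of Rogers and Pitman (1981) with the aliasing of rarely visited states. The latter is familiar from discrete-time impossibility results (Sutton and Barto, 2018, Section 11.6; Duan et al., 2021; Mou et al., 2023).

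Section 2 states the problem and Section 3 constructs the test function. Sections 4 and 5 give the upper and lower bounds. Section 6 treats time discretization and extensions, and Section 7 concludes. The appendices contain a summary table, a discrete-time analogue and all proofs.

## 2 Problem Formulation and Preliminaries

We write $\circ$ for the Frobenius inner product, $|\cdot|$ for the Euclidean or Frobenius norm, and $|u|_S^2=u^\top Su$. A function of $(t,x)$ is identified with its values along the state process. For processes, $\langle\psi,\psi'\rangle=\mathbb E\int_0^T\psi_t\cdot\psi'_t\,dt$, and $\|\cdot\|$ is the associated norm.

An *environment* consists of a state equation and rewards,

$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0\sim\mu,$$

$$J(t,x)=\mathbb E\Big[\int_t^Tr(u,X_u)\,du+h(X_T)\,\Big|\,X_t=x\Big].$$

The filtration $\{\mathcal F_t\}$ is generated by $X_0$ and $W$. We put $a=\sigma\sigma^\top$ and $\mathcal L=\partial_t+b\cdot\nabla+\frac12a\circ\nabla^2$.

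**Assumption 1.** The functions $b,\sigma,r,h$ are measurable. Uniformly in $t$, $b$ and $\sigma$ are Lipschitz in $x$ with linear growth, and $r$ and $h$ have polynomial growth. All moments of $\mu$ are finite.

The learner observes the states and rewards of $n$ independent episodes. Observation is continuous until Section 6.

A *candidate* is a function $f\in C^{1,2}$ with $f(T,\cdot)=h$ which, together with its derivatives, has polynomial growth. A *direction* $g$ is defined in the same way with $g(T,\cdot)=0$. For a candidate $f$, the process $M^f_t=f(t,X_t)+\int_0^tr\,du$ satisfies

$$dM^f_t=\delta^f_t\,dt+Z^f_t\cdot dW_t,\qquad \delta^f=\mathcal Lf+r,\quad Z^f=\sigma^\top\nabla f. \tag{1}$$

Its *mean-square Bellman error* is $\operatorname{MSBE}(f)=\|\delta^f\|^2$. We write $Z^J$ for the integrand of the martingale $M^J$, which equals $\sigma^\top\nabla J$ when $J$ is smooth.

**Lemma 1.** *If $dY=A\,dt+Z\cdot dW$ with $\|A\|,\|Z\|<\infty$ and $Y_T=0$, then*

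$$\Big\|A+\frac{Y}{T-t}\Big\|^2+\Big\|\frac{Z}{\sqrt{T-t}}\Big\|^2+\frac{\mathbb EY_0^2}{T}\le\|A\|^2. \tag{2}$$

Apply this to $Y=M^f-M^J$, which also satisfies $Y_t=-\mathbb E[\int_t^T\delta^f\,du\mid\mathcal F_t]$. We obtain

$$\mathbb E|(f-J)(0,X_0)|^2+\|Z^f-Z^J\|^2\le T\operatorname{MSBE}(f),\qquad \|f-J\|^2\le\tfrac12T^2\operatorname{MSBE}(f). \tag{3}$$

Every bound below on the Bellman error thus also bounds the errors in the initial value, in the running value and in $\sigma^\top\nabla J$.

We call a process *observable* if it is a known nonanticipating functional of the episode. The process $a(t,X_t)$ is observable, since for almost every $t$ it is the left derivative of the quadratic variation of $X$.

**Assumption 2.** There are an observable process $b^0$ and a constant $B$ such that $b-b^0=\sigma\nu$ for some process $\nu$ with $|\nu|\le B$.

The default is $b^0=0$, and then $B$ bounds the Sharpe ratio of the state. If an approximate model is available, its drift may serve as $b^0$, and $B$ measures its error. Ellipticity is not required. The component of $b$ orthogonal to the range of $\sigma$ can be read off the path and included in $b^0$.

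The constant $B$ enters our upper bounds only through the inequality

$$\|(b-b^0)\cdot\nabla g\|\le B\|Z^g\| \tag{4}$$

for $g$ in the span of the differences of the candidates used. If $b^0=0$ and $a$ is nonsingular, (4) holds with some finite $B$ on every finite-dimensional family. This covers linear-quadratic problems, whose drift is unbounded.

Throughout, we set

$$s=B^2T,\qquad \kappa=1+s,\qquad \gamma=\sqrt{s/\kappa}<1 .$$

## 3 Test Functions and the Bellman Error

### 3.1 Conventional test functions

Consider a linear family $J^\theta=J^0+\theta^\top\phi$, where $J^0$ is a candidate and $\phi$ is a vector of $L$ directions. We abbreviate $M^\theta=M^{J^\theta}$ and $\delta^\theta=\delta^{J^\theta}$. We assume that $Q=\mathbb E\int_0^T\mathcal L\phi\,\mathcal L\phi^\top dt$ is nonsingular. By Lemma 1, this only requires the features to be linearly independent along trajectories.

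An $\mathbb R^L$-valued test function $\psi$ determines $\theta$ through the moment conditions $\mathbb E\int_0^T\psi\,dM^\theta=0$. If $J=J^{\theta^*}$, the solution of their empirical version has asymptotic covariance $V(\psi)/n$, where

$$V(\psi)=G_\psi^{-1}\Big(\mathbb E\int_0^T\psi\psi^\top|Z^J|^2dt\Big)G_\psi^{-\top},\qquad G_\psi=\mathbb E\int_0^T\psi\,\mathcal L\phi^\top dt. \tag{5}$$

The ideal choice is $\psi=\mathcal L\phi$. Its moment conditions minimize the MSBE, and it gives $V\preceq vQ^{-1}$ when $|Z^J|^2\le v$. If $|Z^J|^2\equiv v$, no test function has smaller variance, by the Cauchy–Schwarz inequality. This choice requires the drift, and the usual substitutes can be arbitrarily worse.

**Example 1.** Let $X=W$, $T=1$, $h(x)=x$, and let $r$ be the constant $0$ or $1$. Take

$$J^\theta=x+\theta\phi(t),\qquad \phi(t)=1-t+c\,\omega^{-1}\sin\omega t,\qquad \omega\in2\pi\mathbb N .$$

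Then $\operatorname{MSBE}(J^\theta)=(r-\theta)^2+c^2\theta^2/2$.

TD(0), LSTD(0) and GTD solve the moment condition with $\psi=\phi$. TD($\lambda$) uses $\psi_t=\int_0^t\lambda^{t-u}\phi(u)\,du$, and by Fubini's theorem Monte Carlo is the case $\lambda=1$. As $\omega\to\infty$, each such $\psi$ converges uniformly to a function $\psi_\infty$ with $\int\psi_\infty>0$. By the Riemann–Lebesgue lemma, $\langle\psi,\phi'\rangle\to-\int\psi_\infty$.

For $r=1$ the solution tends to $\theta=1$, whose MSBE is $c^2/2$, although the minimum is below $1$. For $r=0$ the family is correctly specified and $\lim V(\psi)\ge1$, although $V(\phi')=1/(1+c^2/2)$. Both ratios are unbounded in $c$, even though $B=0$.

### 3.2 A drift-free test function

Let $\mathcal L^0=\partial_t+b^0\cdot\nabla+\frac12a\circ\nabla^2$. For a direction $g$, define the observable process

$$\xi^g_t=\frac1{1+B^2T}\Big(\mathcal L^0g(t,X_t)-\frac{B^2T}{T-t}\,g(t,X_t)\Big). \tag{6}$$

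It is linear in $g$, and it is a convex combination of two proxies for $\mathcal Lg$. The first, $\mathcal L^0g$, omits the unknown drift. The second, $-g/(T-t)$, is the conditional mean of the average of $\mathcal Lg$ over the rest of the episode. The first proxy can be poor only if $Z^g$ is large, and Lemma 1 shows that the second then improves.

**Theorem 1.** *Under Assumptions 1 and 2, every direction $g$ satisfies the following three equivalent inequalities:*

$$\|\mathcal Lg-\xi^g\|\le\gamma\|\mathcal Lg\|, \tag{7}$$

$$\|\mathcal Lg-\kappa\xi^g\|\le\gamma\kappa\|\xi^g\|, \tag{8}$$

$$2\langle\xi^g,\mathcal Lg\rangle\ge\|\xi^g\|^2+\kappa^{-1}\|\mathcal Lg\|^2. \tag{9}$$

So the cosine of the angle between $\xi^g$ and the ideal test function is at least $\kappa^{-1/2}$, however oscillatory $g$ or $b$ may be. If $\sigma=0$, we can take $b^0=b$ and $B=0$. Then (6) gives Doya's algorithm, and it can be viewed as the extension of that algorithm to stochastic dynamics.

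## 4 Model-Free Minimization of the Bellman Error

Assumptions 1 and 2 are in force throughout this section.

### 4.1 Linear function approximation

Let $\xi^\phi=(\xi^{\phi_1},\dots,\xi^{\phi_L})^\top$, $\Sigma=\mathbb E\int_0^T\xi^\phi(\xi^\phi)^\top dt$ and $G=G_{\xi^\phi}$.

**Theorem 2.** *(a) The conditions $\mathbb E\int_0^T\xi^\phi dM^\theta=0$ have a unique solution $\bar\theta$, and*

$$\operatorname{MSBE}(J^{\bar\theta})\le(1+B^2T)\min_\theta\operatorname{MSBE}(J^\theta). \tag{10}$$

*(b) Each step $\theta\leftarrow\theta-\kappa^{-1}\Sigma^{-1}\mathbb E\int_0^T\xi^\phi dM^\theta$ multiplies $|\theta-\bar\theta|_\Sigma$ by at most $\gamma$.*

*(c) Let $\Pi$ be the orthogonal projection onto the span of the $2L$ processes $\mathcal L^0\phi_l$ and $\phi_l/(T-t)$. Then $\|\Pi\delta^\theta\|^2$ has a unique minimizer, which also satisfies (10).*

The objective in (c) is the projected Bellman error that gradient TD methods minimize (Jia and Zhou, 2022, Theorem 5), here with new test functions. These do not involve $B$, so (10) can be attained without knowing $B$.

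We turn to the statistical error. Fix the family, and let $\mathcal P(B,v,K)$ be the set of environments that satisfy Assumptions 1 and 2 with $b^0=0$ and in which

- $J=J^{\theta^*}$ for some $\theta^*$, and $|Z^J|^2\le v$;
- $|\theta^*|$, $|Q^{-1}|$, $|\xi^\phi|$, $|\mathcal L\phi|$ and $|Z^\phi|$ are at most $K$.

Let $\hat\theta_n$ solve the moment conditions of Theorem 2(a) with the expectation replaced by the average over $n$ episodes. Set $\hat\theta_n=0$ if the solution does not exist uniquely or has norm above $2K$.

**Theorem 3.** *There is a constant $C=C(B,T,v,K,L)$ such that, on $\mathcal P(B,v,K)$,*

$$n\,\mathbb E(\hat\theta_n-\theta^*)(\hat\theta_n-\theta^*)^\top\preceq(1+B^2T)\,vQ^{-1}+Cn^{-1/2}I,$$

$$\mathbb E\operatorname{MSBE}(J^{\hat\theta_n})\le(1+B^2T)\frac{vL}n+Cn^{-3/2}. \tag{11}$$

The first bound is a matrix inequality, so the comparison with the ideal test function applies to every quadratic loss. That includes the mean-square value error.

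### 4.2 General function approximation

Let $\mathcal J$ be an arbitrary finite set of candidates, with a positive prior $\pi$.

**Assumption 3.** For all $f,f'\in\mathcal J$, almost surely, $|Z^f_t|^2\le v$, $\int_0^T|\delta^f|^2dt\le v$ and $\int_0^T|\xi^{f-f'}|^2dt\le v$.

The last condition hides no dependence on $B$. If $|\delta^f|\le c_1$ and $|Z^f|\le c_2$ on $\mathcal J$, then $|\xi^{f-f'}|\le2c_1+2Bc_2/\kappa$, and $v=8Tc_1^2+2c_2^2$ suffices.

Fix $\varepsilon\in(0,1)$, and put $\alpha=\varepsilon/(6v)$ and $p_1=\pi$. In episode $j$, use the candidate $\bar f_j=\sum_fp_j(f)f$ and compute

$$\ell_j(f)=\int_0^T\xi^{f-\bar f_j}\,dM^{\bar f_j}+\frac\varepsilon2\int_0^T|\xi^{f-\bar f_j}|^2dt,\qquad p_{j+1}(f)\propto p_j(f)e^{-\alpha\ell_j(f)}. \tag{12}$$

The output is $\hat f_n=n^{-1}\sum_{j\le n}\bar f_j$.

**Theorem 4.** *Under Assumptions 1–3, for every $n$,*

$$\mathbb E\operatorname{MSBE}(\hat f_n)\le\min_{f\in\mathcal J}\Big\{\Big(1+\frac{B^2T}{1-\varepsilon}\Big)\operatorname{MSBE}(f)+\frac{12(1+B^2T)\,v\log(1/\pi(f))}{\varepsilon n}\Big\}. \tag{13}$$

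With $\varepsilon=n^{-1/2}$, the bound is $\kappa\min_{\mathcal J}\operatorname{MSBE}+O(n^{-1/2})$. If $J\in\mathcal J$, a uniform prior and $\varepsilon=1/2$ give $24\kappa v\log|\mathcal J|/n$. This is the rate of least squares regression, and the state dimension enters only through $B$ and $v$.

Suppose next that a family, such as a smooth neural network, has $L$ bounded parameters and that $\theta\mapsto\delta^\theta$ is Lipschitz. Applying (13) to a $1/n$-net gives a remainder of order $\kappa vL\log n/(\varepsilon n)$.

## 5 The Price of Being Model-Free

We now show that these constants cannot be improved. The next theorem applies to all algorithms, including randomized and model-based ones. It holds even if $\sigma,\mu,r,h$ are known. We take $b^0=0$.

**Theorem 5.** *Fix $B,T>0$ and $C<1+B^2T$.*

*(a) There are a number $v$ and a set $\mathcal J$ of two candidates on $\mathbb R^2$ for which no algorithm, even one that may output any candidate, satisfies*

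$$\mathbb E\operatorname{MSBE}(\hat f_n)\le C\min_{f\in\mathcal J}\operatorname{MSBE}(f)+o(1)\qquad(n\to\infty) \tag{14}$$

*uniformly over the environments obeying Assumptions 1–3. The same is true with $\mathcal J$ replaced in (14) by the one-parameter linear family containing it.*

*(b) For every $v>0$ and $L\ge1$, there are an $L$-parameter linear family on $\mathbb R^3$ and a constant $K$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{\mathcal P(B,v,K)}n\,\mathbb E\operatorname{MSBE}(J^{\hat\theta_n})\ge CvL .$$

*(c) If only environments with $\sigma=I_2$ are allowed, (a) still holds for every $C<1+B^2T/18$.*

The construction uses a Brownian motion with drift $+B$ or $-B$, where the sign is determined by the starting point. If starting points do not repeat, its paths have exactly the law of a diffusion with drift $B\tanh(Bx)$. The two models assign different Bellman errors to the same candidate, and the data cannot tell them apart.

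Uniformity is part of the statement. The coefficients of the hard environments have fixed Lipschitz constants, but the number of starting points grows with $n$. The theorem thus describes the regime in which the state space is too large for the drift to be estimated. When a drift estimate is available, it can be used as $b^0$, and the factor tends to $1$ as the estimate improves.

## 6 Algorithmic Aspects and Extensions

### 6.1 Time discretization

Suppose that $b^0=0$ and that only $X_{t_i}$ and $r(t_i,X_{t_i})$ are observed, where $t_i=i\Delta t$. We use the standard rolling estimate of spot covariance (Jacod and Protter, 2012). Let $k=\lceil\sqrt{T/\Delta t}\,\rceil$, and set $\hat a_i=0$ for $i<k$. For $i\ge k$, let $\hat a_i$ be the projection of

$$\frac1{k\Delta t}\sum_{j=i-k}^{i-1}(X_{t_{j+1}}-X_{t_j})(X_{t_{j+1}}-X_{t_j})^\top$$

onto the Frobenius ball of radius $K^2$, with $K$ as in Assumption 4 below.

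On $[t_i,t_{i+1})$, define $\hat\xi^g$ by (6) evaluated at $(t_i,X_{t_i})$ with $\hat a_i$ in place of $a$, and let $\hat r=r(t_i,X_{t_i})$. Run (12) with $\hat\xi$ and $\hat r$. The first integral in (12) becomes a weighted sum of ordinary TD errors,

$$\sum_i\hat\xi^{f-\bar f_j}_{t_i}\big[\bar f_j(t_{i+1},X_{t_{i+1}})-\bar f_j(t_i,X_{t_i})+r(t_i,X_{t_i})\Delta t\big].$$

**Assumption 4.** We have $|b|\le K$. For all $g=f-f'$ with $f,f'\in\mathcal J$, the functions $\sigma$, $r$, $\partial_tg$, $\nabla^2g$ and $g/(T-t)$ are bounded by $K$ and are $K$-Lipschitz for the metric $|t-t'|^{1/2}+|x-x'|$.

**Theorem 6.** *Let Assumptions 1–4 hold, and take $v$ large enough that Assumption 3 also holds with $\hat\xi$ and $\hat r$. Then the discretized algorithm satisfies (13) with $\operatorname{MSBE}(f)$ replaced by*

$$\big(\sqrt{\operatorname{MSBE}(f)}+C(\Delta t)^{1/4}\big)^2,\qquad C=C(B,T,v,K).$$

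The statistical term does not deteriorate as $\Delta t\to0$, and no relation between $n$ and $\Delta t$ is needed.

### 6.2 Other formulations

The proofs of Theorems 1, 2 and 4 use only the Itô decomposition (1). They therefore also apply to non-Markovian Itô processes with the same integrability. The terminal constraint can be removed as well, which matters when $h$ is unknown or not smooth. Extend $f(t,X_t)$ linearly on $[T,T+\tau]$ so that it ends at the observed value $h(X_T)$. This adds $\tau^{-1}\mathbb E|f(T,X_T)-h(X_T)|^2$ to the MSBE and replaces $T$ by $T+\tau$.

Discounting and non-constant noise require small changes to (6).

**Proposition 1.** *(a) Let $X$ be stationary and time-homogeneous, with discount rate $\rho>0$, and let $g=g(x)$. Put $s=B^2/(2\rho)$ and $\xi^g=(\mathcal L^0g-\rho g-B^2g)/(1+s)$. Then (7)–(9) hold in the stationary $L^2$ norm, with this $s$ and with $\mathcal L-\rho$ in place of $\mathcal L$.*

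*(b) Let $w$ be adapted with $0<\underline v\le w\le v$. Put $\Lambda_t=vT-\int_0^tw\,du$, $s=B^2Tv/\underline v$ and $\xi^g=(\mathcal L^0g-swg/\Lambda)/(1+s)$. Then (7)–(9) hold with this $s$ for the inner product $\mathbb E\int_0^T\psi\psi'w^{-1}dt$.*

In (b), take $w=|Z^J|^2$ when it obeys the stated bounds. This weight depends on $\theta^*$ and on $a$, but not on the drift. The argument for (16) below then gives

$$V(\xi^\phi/w)\preceq\Big(1+\frac{B^2Tv}{\underline v}\Big)\Big(\mathbb E\int_0^T\mathcal L\phi\,\mathcal L\phi^\top|Z^J|^{-2}dt\Big)^{-1}.$$

The last matrix is the Godambe–Heyde lower bound on $V(\psi)$ over all test functions.

## 7 Conclusions

In continuous time, the Bellman error can be minimized without a model up to the factor $1+B^2T$, and no smaller factor is possible. The same number is the minimax cost, in variance, of not knowing the drift. One explicit test function attains both limits.

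Some questions remain. The algorithm of Theorem 4 enumerates the family, and we have not proved global convergence of a gradient method for neural networks. The exact constant for a prescribed volatility such as $\sigma=I$ is unknown, as is the best order in $\Delta t$. Finally, Lemma 1 uses complete on-policy episodes, so off-policy data need a different argument.

## Appendix A: A Summary of PE Methods

The approximation factor is the worst-case ratio of the limiting MSBE to the best MSBE in a linear family. The variance factor is the worst-case ratio of $V(\psi)$ to $vQ^{-1}$.

| Method | Needs the drift | Approximation factor | Variance factor |
|---|---|---|---|
| Mean-square TD error | No | Inconsistent | Inconsistent |
| Monte Carlo, TD($\lambda$), LSTD, GTD | No | $\infty$ | $\infty$ |
| Ideal test function $\mathcal L\phi$ | Yes | $1$ | $1$ |
| Test function (6) | No | $1+B^2T$ | $1+B^2T$ |

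## Appendix B: Discrete-Time Markov Reward Processes

A discrete-time path does not reveal its volatility, but an imperfect simulator can play that role. Let $P_t$ be the true transition kernels for $t=0,\dots,T-1$. Let $P^0_t$ be known kernels with $\chi^2(P^0_t(x,\cdot)\,\|\,P_t(x,\cdot))\le B^2$.

For square-integrable $g$ with $g_T=0$, put $D_t=P_tg_{t+1}-g_t$, $U_t=(P_t-P_t^0)g_{t+1}$ and $k_t=1/(T-t)$. Let $V_t$ be the conditional variance of $g_{t+1}$, so that $U_t^2\le B^2V_t$. For $t\le T-2$,

$$D_t^2+k_{t+1}P_tg_{t+1}^2=(1+k_{t+1})(D_t+k_tg_t)^2+k_tg_t^2+k_{t+1}V_t .$$

Sum over $t$, take expectations and use $D_{T-1}=-g_{T-1}$. This gives $\|D+kg\|^2+T^{-1}\mathbb E\sum_tV_t\le\|D\|^2$, which replaces Lemma 1. Theorems 1 and 2 then hold with the same proofs, with $\mathcal Lg=D$ and $\mathcal L^0g=P^0_tg_{t+1}-g_t$.

## Appendix C: Proofs of Statements

### Proof of Lemma 1

Since $Y_t=-\int_t^TA\,du-\int_t^TZ\cdot dW$, we have $\sup_t|Y_t|\in L^2$. For $\eta>0$ let $k=1/(T-t+\eta)$, so that $k'=k^2$. Itô's formula gives

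$$d(kY^2)=\big[(A+kY)^2-A^2+k|Z|^2\big]dt+2kYZ\cdot dW .$$

The last term is a martingale, by the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities. As $Y_T=0$, we get

$$\|A+kY\|^2+\|\sqrt kZ\|^2+k(0)\mathbb EY_0^2=\|A\|^2 .$$

Let $\eta\downarrow0$ and apply Fatou's lemma. ∎

### Proof of Theorem 1

Put $D=\mathcal Lg$ and $U=(b-b^0)\cdot\nabla g$. By (6),

$$\kappa(D-\xi^g)=s\Big(D+\frac g{T-t}\Big)+U .$$

By (4), $\|U\|\le\sqrt s\,\|Z^g/\sqrt{T-t}\|$. The Cauchy–Schwarz inequality in $\mathbb R^2$ and Lemma 1 yield

$$\kappa\|D-\xi^g\|\le s\Big\|D+\frac g{T-t}\Big\|+\sqrt s\,\Big\|\frac{Z^g}{\sqrt{T-t}}\Big\|\le\sqrt{s^2+s}\,\|D\|=\kappa\gamma\|D\| .$$

This is (7). Since $\gamma^2=1-1/\kappa$, squaring and expanding either (7) or (8) gives exactly (9). ∎

### Proof of Theorem 2

The following lemma is also used for Theorems 4 and 6.

**Lemma 2.** *Let $u,e,\xi$ be elements of a Hilbert space with $\|e-u-\kappa\xi\|\le\gamma\kappa\|\xi\|+\omega$, where $\omega\ge0$. Then for $0\le\varepsilon<1$,*

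$$\|u\|^2+\kappa\big(2\langle\xi,u\rangle+\varepsilon\|\xi\|^2\big)\le\Big(1+\frac s{1-\varepsilon}\Big)(\|e\|+\omega)^2. \tag{15}$$

*Proof.* Let $E=\|e\|+\omega$. Since $\gamma\kappa=\sqrt{s\kappa}$, the hypothesis gives $\|u+\kappa\xi\|\le E+\sqrt{s\kappa}\,\|\xi\|$. Square this and use

$$2E\sqrt{s\kappa}\,\|\xi\|\le\frac{sE^2}{1-\varepsilon}+(1-\varepsilon)\kappa\|\xi\|^2 .$$

The claim follows from $\kappa^2-s\kappa-(1-\varepsilon)\kappa=\varepsilon\kappa$. ∎

(a) By (9), $G+G^\top\succeq\Sigma+Q/\kappa\succ0$. Hence $G$ is invertible and $\bar\theta$ exists uniquely. For any $\theta$, let $g=J^\theta-J^{\bar\theta}$. By (8), Lemma 2 applies with $u=\delta^{\bar\theta}$, $e=\delta^\theta$, $\xi=\xi^g$ and $\omega=\varepsilon=0$. The moment conditions give $\langle\xi,u\rangle=0$, and (10) follows.

(b) The matrix $\Sigma$ is invertible, because by (9) $\xi^g=0$ implies $\mathcal Lg=0$. Let $g=J^\theta-J^{\bar\theta}$, and let $g'$ be the corresponding difference after one step. Then $\xi^{g'}$ is the orthogonal projection of $\xi^g-\kappa^{-1}\mathcal Lg$ onto the span of $\xi^\phi$. By (8), $\|\xi^{g'}\|\le\gamma\|\xi^g\|$.

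(c) For $g$ in the span of $\phi$, the process $\xi^g$ lies in the range of $\Pi$. Hence $\|\mathcal Lg-\Pi\mathcal Lg\|\le\|\mathcal Lg-\xi^g\|$, and (7)–(9) hold with $\Pi\mathcal Lg$ in place of $\xi^g$. In particular $\|\Pi\mathcal Lg\|^2\ge\|\mathcal Lg\|^2/\kappa$, so the objective is a strictly convex quadratic. Its minimizer $\tilde\theta$ satisfies $\langle\Pi\mathcal Lg,\delta^{\tilde\theta}\rangle=0$ for all such $g$. Repeat the proof of (a) with $\xi=\Pi\mathcal Lg$. ∎

### Proof of Theorem 3

By (9) and the inequality of arithmetic and geometric means, $u^\top Gu\ge\kappa^{-1/2}|u|_\Sigma|u|_Q$ for $u\in\mathbb R^L$. Hence $|Gu|_{\Sigma^{-1}}\ge\kappa^{-1/2}|u|_Q$, that is, $G^\top\Sigma^{-1}G\succeq Q/\kappa$. Inverting, we obtain

$$V(\xi^\phi)\preceq v\,G^{-1}\Sigma G^{-\top}\preceq\kappa vQ^{-1}. \tag{16}$$

Also $u^\top Gu\ge|u|_Q^2/(2\kappa)$, so $|G^{-1}|\le C$.

Let $\hat G$ and $\hat e$ be the averages over episodes of $\int\xi^\phi d\phi^\top$ and $\int\xi^\phi dM^{\theta^*}$. The empirical moment conditions read $\hat G(\theta-\theta^*)=-\hat e$. The summands are i.i.d. with means $G$ and $0$, and they have bounded fourth moments by the Burkholder–Davis–Gundy inequality. Therefore

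$$\mathbb E|\hat G-G|^4+\mathbb E|\hat e|^4\le Cn^{-2}.$$

Write $\hat\theta_n-\theta^*=-G^{-1}\hat e+R$. Let $\mathcal G=\{|\hat G-G|\le c,\ |\hat e|\le c\}$ for a small constant $c$, so that $\mathbb P(\mathcal G^c)\le Cn^{-2}$. On $\mathcal G$, the matrix $\hat G$ is invertible, no truncation occurs, and $|R|\le C|\hat G-G||\hat e|$. On $\mathcal G^c$, we have $|R|\le3K+C|\hat e|$. The Cauchy–Schwarz inequality gives $\mathbb E|R|^2\le Cn^{-2}$.

The vector $G^{-1}\hat e$ has mean zero and covariance $V(\xi^\phi)/n$, so (16) proves the first claim. The second follows from $\operatorname{MSBE}(J^\theta)=|\theta-\theta^*|_Q^2$. ∎

### Proof of Theorem 4

Let $\mathbb E_j$ denote expectation given the episodes before $j$. For $f\in\mathcal J$ write $\xi=\xi^{f-\bar f_j}$ and

$$I_f=\int_0^T\xi Z^{\bar f_j}\cdot dW,\qquad A_f=\int_0^T\xi\,\delta^{\bar f_j}dt,\qquad R_f=\int_0^T\xi^2dt .$$

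Then $\ell_j(f)=I_f+A_f+\varepsilon R_f/2$. Assumption 3 extends to convex combinations. So the quadratic variation of $I_f$ is at most $vR_f$, and $A_f^2\le vR_f\le v^2$.

Since $\varepsilon=6\alpha v$, convexity of the exponential gives

$$e^{-\alpha\ell_j(f)}\le\tfrac12e^{-2\alpha I_f-2\alpha^2vR_f}+\tfrac12e^{-2\alpha A_f-4\alpha^2vR_f}.$$

The first exponential is bounded by a stochastic exponential, so its conditional mean is at most $1$. For the second, put $y=2\alpha A_f$. Then $|y|\le1/3$, and the exponential is at most $e^{-y-y^2}\le1-y$. Thus

$$\mathbb E_je^{-\alpha\ell_j(f)}\le1-\alpha\,\mathbb E_jA_f .$$

By linearity of $g\mapsto\xi^g$, we have $\sum_fp_j(f)A_f=0$. The normalizer $C_j=\sum_fp_j(f)e^{-\alpha\ell_j(f)}$ therefore satisfies $\mathbb E_jC_j\le1$, and so $\mathbb E\log C_j\le0$. From

$$0\ge\log p_{n+1}(f)=\log\pi(f)-\alpha\sum_j\ell_j(f)-\sum_j\log C_j$$

we deduce $-\sum_j\mathbb E\ell_j(f)\le\alpha^{-1}\log(1/\pi(f))$.

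Now apply Lemma 2 under $\mathbb E_j$, with $u=\delta^{\bar f_j}$, $e=\delta^f$ and $\omega=0$. Since $2\mathbb E_j\ell_j(f)=2\langle\xi,u\rangle+\varepsilon\|\xi\|^2$, it gives

$$\operatorname{MSBE}(\bar f_j)\le\Big(1+\frac s{1-\varepsilon}\Big)\operatorname{MSBE}(f)-2\kappa\,\mathbb E_j\ell_j(f).$$

Average over $j$ and take expectations. Convexity of the MSBE and $2\kappa/\alpha=12\kappa v/\varepsilon$ give (13). ∎

### Proof of Theorem 5

**The hidden sign.** Fix $\beta>0$ and $\tau\in(0,T]$. Let $\zeta$ be a uniform random sign independent of $W$, and let

$$dX_t=\mathbf 1_{t<\tau}(\beta\zeta\,dt+dW_t),\qquad X_0=0. \tag{17}$$

Given $\zeta$, the path up to time $t$ has density $\exp(\beta\zeta X_t-\beta^2(t\wedge\tau)/2)$ with respect to stopped Brownian motion. Its average over $\zeta$ is $\cosh(\beta X_t)e^{-\beta^2(t\wedge\tau)/2}$. This is the Girsanov density of

$$dX_t=\mathbf 1_{t<\tau}(\beta m_t\,dt+d\bar W_t),\qquad m_t=\tanh(\beta X_t). \tag{18}$$

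So (17) and (18) give $X$ the same law. By Bayes' rule, $m_t=\mathbb E[\zeta\mid X_u,\ u\le t]$. By Itô's formula, $dm_t=\mathbf 1_{t<\tau}\beta(1-m_t^2)\,d\bar W_t$.

Let $g(t,x)=(T-t)\tanh(\beta x)$. Under (18), $\mathcal Lg=-m$. Under (17),

$$\mathcal Lg=D^\zeta:=-m+c(\zeta-m),\qquad c_t=\mathbf 1_{t<\tau}\beta^2(T-t)(1-m_t^2).$$

The two terms of $D^\zeta$ are orthogonal. Their squared norms are

$$p=\mathbb E\int_0^Tm_t^2\,dt,\qquad q=\beta^4\,\mathbb E\int_0^\tau(T-t)^2(1-m_t^2)^3dt .$$

By the symmetry $(X,\zeta)\mapsto(-X,-\zeta)$, the orthogonality and these values persist conditionally on either sign. Since $\mathbb Em_t^2=\beta^2\int_0^{t\wedge\tau}\mathbb E(1-m_u^2)^2du\le\beta^2(t\wedge\tau)$, we have

$$p\sim\beta^2T\tau,\qquad q\sim\beta^4T^2\tau\qquad(\tau\downarrow0). \tag{19}$$

**Part (a).** Take $\beta=B$. By (19), we can choose $\tau$ such that $1+q/p>C$.

Add a coordinate $Y$, the *label*, which is constant in time and uniform on $\{1,\dots,N\}$, where $N=n^3$. Let $r=\tanh(Bx)$ and $h=0$. In the environment $\mathcal E_0$, $X$ follows (18). For each sign vector $\zeta\in\{\pm1\}^N$, in the environment $\mathcal E_\zeta$, $X$ follows (17) with sign $\zeta(Y)$. We interpolate $\zeta(\cdot)$ linearly between labels and extend it by constants. Let

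$$\mathcal J=\Big\{g,\ \frac p{p+q}\,g\Big\}.$$

All these environments satisfy Assumptions 1–3, with $v$ and the Lipschitz constants independent of $N$.

In $\mathcal E_0$ we have $J=g$. In $\mathcal E_\zeta$ we have $\operatorname{MSBE}(\theta g)=(1-\theta)^2p+\theta^2q$. The minimum over $\theta\in\mathbb R$ is $pq/(p+q)$, and it is attained in $\mathcal J$.

Suppose that (14) holds with a uniform remainder $\eta_n\to0$. For a candidate $f$, let $\delta_0^f$ be its Bellman error in $\mathcal E_0$, and let $R_y(f)$ be its MSBE in $\mathcal E_0$ given $Y=y$. Then

$$\mathbb E_0\Big[\frac1N\sum_yR_y(\hat f_n)\Big]\le\eta_n .$$

Lemma 1, applied to $f-g$ at label $y$, gives $\mathbb E\int_0^\tau|\partial_xf-\partial_xg|^2dt\le TR_y(f)$.

In $\mathcal E_\zeta$, the Bellman error of $f$ at label $y$ is $\delta_0^f+\mathbf 1_{t<\tau}B(\zeta(y)-m)\partial_xf$. When $\zeta(y)$ is uniform, the two terms are orthogonal. The MSBE at label $y$, averaged over $\zeta(y)$, is therefore at least

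$$B^2\,\mathbb E\int_0^\tau(1-m^2)|\partial_xf|^2dt\ge\Big(\sqrt q-B\sqrt{TR_y(f)}\Big)_+^2\ge q-2B\sqrt{qTR_y(f)}. \tag{20}$$

Now draw the vector $\zeta$ uniformly. Let $\mathcal D$ be the event that the $n$ observed labels are distinct, so that $\mathbb P(\mathcal D)\ge1-1/n$. On $\mathcal D$, the data have the same law as under $\mathcal E_0$. The signs at unobserved labels are independent of the data. Summing (20) over those labels and using Jensen's inequality,

$$\mathbb E\operatorname{MSBE}_{\mathcal E_\zeta}(\hat f_n)\ge\Big(1-\frac1n\Big)\Big(1-\frac nN\Big)q-2B\sqrt{qT\eta_n}\longrightarrow q .$$

By (14), $q\le Cpq/(p+q)$. This contradicts $1+q/p>C$.

**Part (b).** Take $\beta<B$, $v_0<v$ and $N=Ln^3$. Let $(X,Y)$ be as in $\mathcal E_\zeta$, with drift size $\beta$. For $l=1,\dots,L$, let $\chi_l$ be a smooth $L$-periodic function that agrees on the integers with the indicator of $\{y\equiv l\bmod L\}$. Put $\phi_l=\chi_l(y)g(t,x)$.

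For $\theta\in[-\eta,\eta]^L$, add a third coordinate

$$dS_t=-\theta^\top\chi(Y)\,D^{\zeta(Y)}_t\,dt+\sqrt{v_0}\,dW'_t,\qquad S_0=0,$$

where $W'$ is an independent Brownian motion. Let $r=0$, and let the terminal reward be $S_T$. The value function is then $J^\theta=S+\theta^\top\phi$, and $Q=\frac{p+q}LI$.

The processes $D^\zeta$ and $\partial_xg$ are bounded. Hence for small $\eta$ we have $|\nu|\le B$ and $|Z^J|^2\le v$. These environments thus belong to $\mathcal P(B,v,K)$ for some $K$ independent of $n$.

Consider one episode whose sign is uniform and unknown, and let $\vartheta$ be the coordinate of $\theta$ selected by its label. The density of $(X,S)$ relative to its law at $\vartheta=0$ is

$$\sum_{\zeta=\pm1}\frac{1+\zeta m_\tau}2\exp\Big(-\frac\vartheta{v_0}\int_0^TD^\zeta dS-\frac{\vartheta^2}{2v_0}\int_0^T|D^\zeta|^2dt\Big).$$

Given $X$, this is a mixture of two Gaussian shift families with uniformly bounded shifts. The model is therefore regular, and its Fisher information $I(\vartheta)$ is continuous by dominated convergence.

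At $\vartheta=0$, $S$ is independent of $X$, and the score is $v_0^{-1}\int_0^T[m_t-c_t(m_\tau-m_t)]\,dS_t$. Since $m$ is a martingale in the filtration of $X$,

$$v_0I(0)=p+\mathbb E\int_0^\tau c_t^2(m_\tau-m_t)^2dt\le p+\beta^6T^2\tau^2. \tag{21}$$

Draw $\zeta$ uniformly. Draw the coordinates of $\theta$ independently from a smooth density on $[-\eta,\eta]$ that vanishes at the endpoints and has finite Fisher information $I_\pi$. Let $\bar I=\max_{|\vartheta|\le\eta}I(\vartheta)$. The van Trees inequality (Gill and Levit, 1995) states that any estimator of $\vartheta$ from $k$ independent observations has Bayes quadratic risk at least $1/(k\bar I+I_\pi)$.

Condition on the labels, assumed distinct, and let $n_l$ be the number of them in residue class $l$. Given $\theta_l$, those episodes are i.i.d. from the model above. The other episodes are independent of them and of $\theta_l$. By convexity and $\sum_ln_l=n$,

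$$\mathbb E\operatorname{MSBE}(J^{\hat\theta_n})\ge\frac{p+q}L\,\mathbb E\Big[\mathbf 1_{\mathcal D}\sum_l\frac1{n_l\bar I+I_\pi}\Big]\ge\mathbb P(\mathcal D)\,\frac{(p+q)L}{n\bar I+LI_\pi}.$$

The limit inferior in (b) is thus at least $L(p+q)/\bar I$. By (19) and (21), $(p+q)/I(0)\to v_0(1+\beta^2T)$ as $\tau\downarrow0$. Choose $\beta$ and $v_0$ close to $B$ and $v$, then $\tau$ small, and then $\eta$ small. This makes $L(p+q)/\bar I\ge CvL$.

**Part (c).** Take $\beta=B$ and $\tau=T$, and let $t_0=\min(1,B^2T)/(6B^2)$. For $t\le t_0$ we have $(T-t)^2\ge2T^2/3$ and $\mathbb E(1-m_t^2)^3\ge1-3B^2t\ge1/2$. Hence $q\ge B^4T^2t_0/3$. Since $p\le T\min(1,B^2T)$, we get $q/p\ge B^2T/18$.

Now let $Y$ be an independent Brownian motion started uniformly on $\{w,2w,\dots,Nw\}$. Let $\zeta(\cdot)$ be constant within distance $w/3$ of each of these points, and linear in between. Choose $w=w_n$ so large that $Y$ leaves its initial neighborhood before time $T$ with probability $o(1/n)$. Given a path of $Y$ with no exit, $(X,\zeta)$ has the law used in (a).

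Repeat the proof of (a), restricting both $\mathcal D$ and the episode on which the MSBE in $\mathcal E_\zeta$ is evaluated to paths with no exit. This replaces $q$ by $(1-o(1))q$ in (20). The MSBE of the two members of $\mathcal J$ changes by $o(1)$, because their Bellman errors are bounded. We again obtain $C\ge1+q/p$. ∎

### Proof of Theorem 6

Under Assumption 4, $\mathbb E|X_u-X_t|^2\le C|u-t|$. By Itô's formula,

$$(X_{t_{j+1}}-X_{t_j})(X_{t_{j+1}}-X_{t_j})^\top=\int_{t_j}^{t_{j+1}}a_u\,du+I_j+I_j^\top,\qquad I_j=\int_{t_j}^{t_{j+1}}(X_u-X_{t_j})\,dX_u^\top .$$

The drift part of $I_j$ has $L^2$ norm at most $C(\Delta t)^{3/2}$. The martingale parts are mutually orthogonal, each with $L^2$ norm at most $C\Delta t$. Projection does not increase the error, since $|a|\le K^2$. So for $i\ge k$ and $t\in[t_i,t_{i+1})$,

$$\mathbb E|\hat a_i-a_t|^2\le C(k\Delta t+1/k)\le C\sqrt{\Delta t}.$$

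The first $k$ intervals have total length at most $C\sqrt{\Delta t}$, and the error there is bounded. For all differences $g$ of convex combinations of $\mathcal J$, it follows that

$$\|\hat\xi^g-\xi^g\|\le\eta:=C(\Delta t)^{1/4},\qquad\|\hat r-r\|\le C\sqrt{\Delta t}.$$

By (8), $\|\mathcal Lg-\kappa\hat\xi^g\|\le\gamma\kappa\|\hat\xi^g\|+2\kappa\eta$.

The process $\hat\xi^g$ is adapted and linear in $g$. The proof of Theorem 4 therefore applies to $\hat\xi$ and $\hat\delta^f=\delta^f+\hat r-r$, with $\omega=2\kappa\eta$ in Lemma 2. It bounds $\mathbb E\|\hat\delta^{\hat f_n}\|^2$ by the right side of (13), with $(\|\hat\delta^f\|+2\kappa\eta)^2$ in place of $\operatorname{MSBE}(f)$.

Finally, $\|\hat\delta^f\|\le\|\delta^f\|+C\sqrt{\Delta t}$ and $\|\delta^{\hat f_n}\|^2\le\|\hat\delta^{\hat f_n}\|^2+2\sqrt v\,\|\hat r-r\|$. Enlarging $C$ gives the result. ∎

### Proof of Proposition 1

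(a) Let $D=\mathcal Lg-\rho g$ and $U=(b-b^0)\cdot\nabla g$. Stationarity gives $2\langle g,\mathcal Lg\rangle=-\|Z^g\|^2$, and hence

$$\|D+2\rho g\|^2+2\rho\|Z^g\|^2=\|D\|^2 .$$

Also $(1+s)(D-\xi^g)=s(D+2\rho g)+U$ and $\|U\|^2\le s\cdot2\rho\|Z^g\|^2$. Conclude as in Theorem 1.

(b) Let $D=\mathcal Lg$. Repeating the proof of Lemma 1 with $g^2/(\Lambda+\eta)$ gives

$$\mathbb E\int_0^T\Big[\frac1w\Big(D+\frac{wg}\Lambda\Big)^2+\frac{|Z^g|^2}\Lambda\Big]dt\le\mathbb E\int_0^T\frac{D^2}w\,dt .$$

Here $(1+s)(D-\xi^g)=s(D+wg/\Lambda)+U$. Since $w\ge\underline v$ and $\Lambda\le vT$, we have $\mathbb E\int U^2w^{-1}dt\le s\,\mathbb E\int|Z^g|^2\Lambda^{-1}dt$. Conclude as in Theorem 1. ∎
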